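# Small Entropy Implies Shallow Multiple Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy of a Boolean function, in the sense of Bohossian and Bruck, is the largest number of subfunctions obtained by fixing a set of its variables. Its logarithm, rounded up, is the deterministic one-way communication complexity under the worst partition. A multiple threshold (LTM) gate with small weights has small entropy. We prove a converse at the level of circuits. All functions are total and all circuits are nonuniform.

There are three main results. (i) Every function of polynomial entropy has a polynomial-size circuit with one layer of small-weight LTM gates followed by $O(\log\log n)$ layers of AND, OR and NOT gates. (ii) For every fixed $\varepsilon\in(0,1)$, such functions have constant-depth threshold circuits of size $2^{O((\log n)^{1+\varepsilon})}$, and functions of entropy at most $2^{(\log n)^{1-\varepsilon}}$ lie in $TC^0$. (iii) Szegedy's description of bounded entropy by commutative monoids has no polynomial analogue: a function of entropy $O(n)$ can require a monoid of size $2^{\Omega(n^{1/3})}$.

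**Category:** Theory, Circuit Complexity.

## 1 Introduction

A neuron combines its inputs by adding them. If the weights are small, the contribution of any group of inputs is summarized by a short partial sum. Bohossian and Bruck [Bohossian 96] measured this property by the *entropy* of a function, and used it to prove lower bounds on the weights of their multiple threshold gate. This paper asks the opposite question. Suppose that every group of inputs has a short summary, of a completely arbitrary kind. Can weighted sums do the same job in few layers?

For bounded entropy the answer is known. Szegedy [Szegedy 93] proved that these functions are products in a fixed commutative monoid. They therefore have constant-depth circuits of AND, OR, NOT and modular counting gates; see also [Chattopadhyay 07]. This does not cover threshold logic, since even majority has entropy $\Theta(n)$.

Polynomial entropy means having polynomial-size ordered binary decision diagrams in every variable order [Wegener 00]. The best general parallel construction we have found in the literature merges summaries along a tree, as in [Nepomnjaščiĭ 70] and [Feldman 08]. For entropy $E$ and a tree of degree $b$, it has size $nE^{O(b)}$ and depth $O(1+\log n/\log b)$. For polynomial entropy this gives logarithmic depth at polynomial size, and size $2^{n^{\varepsilon}}$ at constant depth.

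Our contributions are the following.

- With one layer of LTM gates, size $n^{O(1)}E^{O(b)}$ suffices for depth $O(1+\log\log(nE)/\log b)$. This implies results (i) and (ii).
- At nearly polynomial size, constant-depth circuits of arbitrary gates of polynomial entropy have exactly the power of constant-depth threshold circuits.
- Polynomial entropy does not imply a small commutative monoid. Moreover, deterministic communication cannot be replaced by randomized communication in the upper bound.

### 1.1 Definitions and Examples

Logarithms are to base 2.

**Definition 1** *(Gates and circuits)*
An LTM gate computes $h(\sum_g w_gx_g)$, where the $w_g$ are integers and $h:\mathbb Z\to\{0,1\}$. Its weight is $\sum_g|w_g|$. It is a threshold gate if $h$ is monotone. AON gates are AND, OR and NOT gates of unbounded fan-in. The size of a circuit is its number of gates and wires plus the weights of its LTM gates. $TC^0$ is the class of functions with threshold circuits of constant depth and polynomial size.

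Since size includes weight, no separate bound on the number of transitions of $h$ is needed. An LTM gate of weight $W$ is an OR of at most $W+1$ ANDs of two threshold gates. Hence all our circuits can be converted to threshold circuits, with polynomial loss in size and a constant factor in depth.

**Definition 2** *(Entropy [Bohossian 96])*
Let $f:\{0,1\}^n\to\{0,1\}$. Two assignments $a,a'$ to the same set $S$ of variables are *equivalent*, written $a\sim a'$, if they leave the same subfunction on the remaining variables. The entropy $E[f]$ is the maximum over $S$ of the number of equivalence classes.

We write $ay$ for the union of assignments to disjoint sets. If $a\sim a'$, then $ay\sim a'y$.

**Example 1** *(One gate)*
An LTM gate of weight $W$ has entropy at most $W+1$, since a subfunction is determined by a partial sum. This is the argument of Lemma 4 in [Bohossian 96].

**Example 2** *(Priority and lists)*
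The parity of the position of the first 1 has entropy at most $n+1$. The indicator of an arbitrary set of $m$ inputs has entropy at most $m+1$. Neither bound comes from a weighted sum.

### 1.2 Organization

Section 2 proves the circuit construction and then the separations. Section 3 gives applications to gates, monoids and streaming algorithms. Section 4 states what remains open.

## 2 Classification of Functions of Small Entropy

### 2.1 Inclusions

**Theorem 3** *(Small Entropy implies Small Depth)*
Let $n,E,b\ge2$ be integers, and let $f:\{0,1\}^n\to\{0,1\}$ have entropy at most $E$. Then $f$ is computed by one layer of LTM gates followed by an AON circuit of depth
$$O\!\left(1+\frac{\log\log(nE)}{\log b}\right),$$
with total size $n^{O(1)}E^{O(b)}$. The implied constants are absolute.

Taking $b=2$, or $b$ about $(\log n)^\varepsilon$, gives the following.

**Corollary 4**
Fix $0<\varepsilon<1$.

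1. Functions of polynomial entropy have threshold circuits of polynomial size and depth $O(\log\log n)$.
2. They also have threshold circuits of size $2^{O((\log n)^{1+\varepsilon})}$ and depth $O(1/\varepsilon)$.
3. Functions of entropy at most $2^{(\log n)^{1-\varepsilon}}$ are in $TC^0$.

For the rest of this subsection fix $f$ and put
$$\lambda=\lceil\log(nE)\rceil,\qquad T=8\lambda,\qquad \gamma=\frac1{6\lambda^2}.$$
Note that $\lambda\ge2$ and $2^\lambda\ge\max(2n,2E)$.

We will read the input in $O(\lambda^2)$ blocks. The part already read may be replaced by any equivalent assignment. We choose one that can temporarily store changes to the next block. With enough storage, long stretches of that block can be summarized by sums in an abelian group. The main difficulty is to show that polynomially many choices of storage suffice for all inputs.

#### Absorbing a variable

The term below is borrowed from the absorption method in combinatorics [Rödl 06].

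**Definition 5** *(Absorption)*
An assignment $a$ to a set $D$ *absorbs* a variable $g\notin D$ if, for each $\beta\in\{0,1\}$, there is an assignment $a'$ to $D$ such that
$$(a,\,x_g=\beta)\sim(a',\,x_g=1-\beta).$$
If $|U|>T$, a variable $g\in U$ is *light in $U$* if a uniformly random assignment to a uniformly random $T$-subset of $U\setminus\{g\}$ absorbs $g$ with probability at least $1/2$.

**Lemma 6** *(Half of the Variables are Light)*
If $|U|>T$, then at least half of its elements are light in $U$.

Moreover, let $g$ be light in $U$, and let $U'\subseteq U\setminus\{g\}$ satisfy $|U\setminus U'|\le|U|/(4T)$. Then a random assignment to a random $T$-subset of $U'$ absorbs $g$ with probability at least $1/4$.

**Proof:** Call a variable *pinned* in an assignment $z$ to a set $S$ if it is constant on the class of $z$. A class with $p$ pinned variables has at most $2^{|S|-p}$ elements. For uniform $z$, the average of $2^p$ is therefore at most $E$. By convexity the average of $p$ is at most $\log E<\lambda$.

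Choose a random $(T+1)$-subset $S$ of $U$, a random $g\in S$, and a random assignment $z$ to $S$. If the restriction of $z$ to $S\setminus\{g\}$ does not absorb $g$, then $g$ is pinned for at least one of the two values of $z_g$. So absorption fails with probability at most $2\lambda/(T+1)<1/4$. Markov's inequality gives the first claim.

A random $T$-subset of $U\setminus\{g\}$ fails to lie in $U'$ with probability at most $T|U\setminus U'|/|U|\le1/4$. This gives the second claim. □

For any set $U$, put $U^{(0)}=U$. Let $U^{(j+1)}$ consist of the elements that are not light in $U^{(j)}$ if $|U^{(j)}|>T$, and let it be empty otherwise. Lemma 6 gives $U^{(\lambda)}=\emptyset$.

#### From absorption to weighted sums

**Definition 7** *(Chart)*
Let $V,N$ be disjoint sets of variables. A *chart* for $(V,N)$ consists of an assignment $a$ to $V$, a reference word $r\in\{0,1\}^N$, and capacities $\mu_g$ for $g\in N$. Each capacity is zero or a power of two not exceeding $n$.

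We require that there exist pairwise disjoint subsets of $V$, called *registers*, partitioned into *banks*, with the following properties.

- Each $g$ with $\mu_g>0$ is attached to one bank. Variables attached to the same bank have the same capacity.
- For at least $\mu_g$ registers $D$ in its bank, the restriction of $a$ to $D$ absorbs $g$.

The *cost* of $g$ is $c_g=1/\max(\mu_g,1)$. For a real vector indexed by a subset of $N$, put $\|v\|=\sum_gc_g|v_g|$.

Fix a chart and a set $I\subseteq N$, and restrict $r$ to $I$. Let
$$B=\{y\in\{0,1\}^I:\|y-r\|\le\gamma\}.$$
Let $\Lambda\subseteq\mathbb Z^I$ be the group generated by the differences $p'-p$ with $p,p'\in B$ and $p\sim p'$.

Lattices of this kind turn streaming algorithms that support deletions into linear sketches [Ganguly 08], [Li 14], [Kallaugher 20]. We have no deletions, and use the registers in their place. To stay within capacity we apply the Steinitz lemma, as [Eisenbrand 18] does for integer programs. We use it in the following form [Grinberg 80]:

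*In a $d$-dimensional real normed space, any finite list of vectors of norm at most $\rho$ and sum zero can be ordered so that all partial sums have norm at most $d\rho$.*

**Lemma 8** *(A Coset Determines the Class)*
If $y,y'\in B$ and $y'-y\in\Lambda$, then $ay\sim ay'$.

**Proof:** Let $J=\{g\in I:c_g\le\gamma\}$. These variables have positive capacity. All points of $B$, and all points considered below, agree with $r$ outside $J$.

*Configurations.* A configuration consists of a Boolean word $u$ on $I$ and a status for each register. A register is either empty, holding its original contents from $a$, or loaded with a signed unit vector $\pm e_g$, where $g\in J$.

An empty register in the bank of $g$ that absorbs $g$ can be loaded as follows. Flip $u_g$ and change the register's contents to a fixed $a'$ supplied by Definition 5. The load is $e_g$ if $u_g$ was 1, and $-e_g$ if it was 0. Unloading is the inverse operation, and is allowed whenever adding the load to $u$ gives a Boolean word.

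Both operations preserve the class of the assignment to $V\cup I$. They also preserve the *total*, which is $u$ plus the sum of the loads. Say that $z\in\mathbb Z^I$ is *reached* if some configuration with total $z$ is equivalent to $ay$.

Given a configuration with total $z$, unload for as long as possible. Afterwards, if $u_g=1$, all loads on $g$ are positive. If $u_g=0$, all are negative. Thus $u_g$ is the element of $\{0,1\}$ nearest to $z_g$, and there are $|z_g-u_g|$ loads on $g$. In particular, no loads remain when $z$ is Boolean. It is therefore enough to show that $y'$ is reached.

*Moves.* Let $\mathcal R$ be the set of differences $p'-p$ of equivalent Boolean words that agree with $r$ outside $J$ and are both within distance $\lambda\gamma$ of $r$. This set is symmetric and contains the generators of $\Lambda$. We claim that
$$z\text{ reached},\quad \|z-r\|\le1-\lambda\gamma,\quad v\in\mathcal R
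\quad\Longrightarrow\quad z+v\text{ reached}.\tag{1}$$

Write $v=p'-p$. Unload as above, and then load each coordinate on which $u$ differs from $p$. This produces $|z_g-p_g|$ loads on $g$, of total cost $\|z-p\|\le1$. A bank whose variables have capacity $\mu$ thus receives at most $\mu$ loads in all. So an empty absorbing register is available each time one is needed. Replacing $p$ by $p'$ proves (1).

*Reducing the dimension.* Every $\lambda$-subset of $J$ supports a nonzero vector of $\mathcal R$. Indeed, there are $2^\lambda>E$ words that agree with $r$ outside that subset, and two of them are equivalent.

Scan $J$ in order of nondecreasing cost. Add $g$ to an initially empty set $C$ whenever $C\cup\{g\}$ supports no nonzero vector of $\mathcal R$. Then $|C|<\lambda$. For each $g\in J\setminus C$, there is a vector $e_g-\phi(e_g)\in\mathcal R$, where $\phi(e_g)\in\{-1,0,1\}^C$ is supported on variables of cost at most $c_g$. Put $\phi(e_g)=e_g$ for $g\in C$, and extend linearly. Then $\|\phi(v)\|\le\lambda\|v\|$.

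Call a vector *traversable within $\rho$* if it is the sum of a sequence from $\mathcal R$ whose partial sums have norm at most $\rho$. For $v\in\mathbb Z^J$, converting one unit vector at a time shows that $\pm(\phi(v)-v)$ is traversable within $(\lambda+1)\|v\|$. A generator $v$ of $\Lambda$ has norm at most $2\gamma$. Hence $\phi(v)=v+(\phi(v)-v)$ is traversable within $4\lambda\gamma$.

Write $\Delta=y'-y=v_1+\dots+v_t$ as a sum of generators. Apply the Steinitz lemma in $\mathbb R^C$ to
$$\phi(v_1),\dots,\phi(v_t),-\phi(\Delta),$$
which all have norm at most $2\lambda\gamma$. Deleting $-\phi(\Delta)$ leaves an ordering of the $\phi(v_i)$ with partial sums of norm at most $(2\lambda^2+2\lambda)\gamma$.

Traverse the $\phi(v_i)$ in this order, and then traverse $\Delta-\phi(\Delta)$. This shows that $\Delta$ is traversable within $(2\lambda^2+6\lambda)\gamma\le5\lambda^2\gamma$. Starting from $y$, every point visited is within
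$$(5\lambda^2+1)\gamma\le1-\lambda\gamma$$
of $r$. By (1), $y'$ is reached. □

**Lemma 9** *(One Layer Finds the Coset)*
There is a list of at most $E$ words in $B$ such that, given any $y\in B$, a listed word $p$ with $ay\sim ap$ is selected by a layer of at most $E^2$ LTM gates followed by a layer of AND gates. Each LTM gate has weight at most $10n^2$.

**Proof:** Equivalent words of $B$ lie in the same coset of $\Lambda$, so at most $E$ cosets meet $B$. List one word from each.

Let $p\ne p'$ be listed words. Characters of $\mathbb Z^I/\Lambda$ separate points, so there is $\theta\in[0,1]^I$ with $\theta\cdot\Lambda\subseteq\mathbb Z$ and $\theta\cdot(p'-p)\notin\mathbb Z$. After replacing $\theta$ by a multiple modulo 1, we may assume that the latter number is at distance at least $1/3$ from $\mathbb Z$.

Round $10n\theta$ to an integer vector $w$. One LTM gate tests whether $w\cdot(y-p)/(10n)$ is within $1/6$ of an integer. The rounding error is at most $1/20$, so this gate accepts Boolean words in $p+\Lambda$ and rejects those in $p'+\Lambda$.

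For $y\in B$, the AND of these tests over all $p'\ne p$ accepts exactly when $y\in p+\Lambda$. Now apply Lemma 8. □

#### Finding random-looking representatives

A particular input may contain no useful registers. We therefore look for a more random assignment in the same class, by repeatedly averaging product distributions. Decompositions into few nearly product distributions, under a different hypothesis, appear in [Austin 20].

**Lemma 10** *(Few Product Distributions)*
Let $V$ be a set of variables. Any list of $M$ inputs can be partitioned into at most $2E^3(1+\log M)$ groups $G$ with the following properties.

1. The restrictions to $V$ of the members of $G$ lie in a single class $K$.
2. Let $P_G$ be the product distribution on $\{0,1\}^V$ whose coordinate means are those of $G$. Then $P_G(K)\ge(2E^2)^{-\log M}$.

**Proof:** Start with singletons. We merge groups of equal size and class, maintaining $P_G(K)\ge(2E^2)^{-\log|G|}$. It suffices to show that among any $k=2E^2$ such groups, two can be merged. When no merge is possible, fewer than $2E^2$ groups remain for each class and each power of two.

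For every $S\subseteq V$, the class $K$ is a disjoint union of at most $E^2$ sets $A\times A'$, where $A$ is a class on $S$ and $A'$ is a class on $V\setminus S$. Define a vector indexed by these sets:
$$u_G^S(A,A')=\sqrt{P_G(A)P_G(A')/P_G(K)}.$$
It is a nonnegative Euclidean unit vector, so its coordinates sum to at least 1. By Cauchy–Schwarz, the sum of the $k$ vectors has squared length at least $k^2/E^2=2k$. Their average inner product over distinct pairs is thus at least $1/k$.

Now let $S$ be a uniformly random subset of $V$. Some pair $G\ne G'$ satisfies
$$\operatorname{avg}_S\langle u_G^S,u_{G'}^S\rangle\ge\frac1{2E^2}.$$
We can sample $P_{G\cup G'}$ by choosing $S$, using $P_G$ on $S$, and using $P_{G'}$ on its complement. The roles of $G$ and $G'$ can also be exchanged. Therefore
$$
\begin{aligned}
P_{G\cup G'}(K)
&=\operatorname{avg}_S\sum_{A\times A'\subseteq K}
\frac{P_G(A)P_{G'}(A')+P_{G'}(A)P_G(A')}{2}\\
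&\ge\sqrt{P_G(K)P_{G'}(K)}\;\operatorname{avg}_S\langle u_G^S,u_{G'}^S\rangle,
\end{aligned}
$$
by the inequality of arithmetic and geometric means. This preserves the invariant. □

#### Few charts suffice

Put $\eta=1/(48T)$, $t_0=0$, and
$$t_{k+1}=\min\{n,\ t_k+\max(1,\lfloor\eta t_k\rfloor)\}.$$
Since $\max(1,\lfloor\eta t\rfloor)\ge\eta t/2$, these positions divide any ordering of the variables into $O(\lambda^2)$ blocks. For a block $N$, we write $V$ for the set of all earlier variables.

Let $M=2^{C_0\lambda}$, where the integer constant $C_0$ is fixed just after the next definition.

**Definition 11** *(Plan)*
A *plan* consists of an ordering of the variables and, for each block $N$, at most $2E^3(1+\log M)$ charts for $(V,N)$. It *$Q$-serves* an input $x$ if every block has a chart $(a,r,\mu)$ with
$$a\sim x_V\qquad\text{and}\qquad\|x_N-r\|\le Q.$$

A chart is specified by $O(n\lambda)$ bits. The logarithm of the number of plans is therefore
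$$O(C_0n^2E^3\lambda^2)=O(C_02^{5\lambda}).$$
Fix $C_0$ so large that there are at most $2^{M/8}$ plans. Later constants may depend on $C_0$.

**Lemma 12** *(One Plan Serves Half of a List)*
There is a number $Q=O(\lambda^{10})$ such that, for every list of $M$ inputs, some plan $Q$-serves at least half of the list.

**Proof:** For a group $G$ of list members and a variable $g$, let $r_g$ be a majority value in $G$, and let $\delta_g\le1/2$ be the frequency of the other value.

The groups from Lemma 10 will depend on the ordering. We first choose an ordering that is good for every possible group.

*Step 1: short descriptions of level sets.* For $1\le i\le\lambda$, define a family $\mathcal F_i$ as follows. For each sequence of $24\cdot2^i\lambda$ list members, include the set of variables at which both values occur at least $12\lambda$ times. Then
$$|\mathcal F_i|\le2^{24C_02^i\lambda^2}.$$
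For every group $G$, there is a set $U_i\in\mathcal F_i$ with
$$\{g:\delta_g\ge2^{-i}\}\subseteq U_i\subseteq\{g:\delta_g\ge2^{-i-2}\}.\tag{2}$$
To see this, draw the sequence independently from $G$. By Chernoff bounds, each variable violates (2) with probability at most $e^{-2\lambda}<1/n$.

*Step 2: the ordering.* Put $C_1=24C_0+3$. We claim that there is an ordering in which
$$|N\cap Y|\le\max\left\{\frac{|Y|}{8T},\ C_12^i\lambda^2\right\}\tag{3}$$
for every block $N$, every $i$, every $U\in\mathcal F_i$, and every set $Y=(U\cap(V\cup N))^{(j)}$ with $0\le j<\lambda$.

This is automatic for a block of one variable. For any other block, take a random ordering and condition on the set $V\cup N$. This fixes $Y$, while $N$ remains a random subset of density at most $\eta$. For an integer $R\ge6\eta|Y|=|Y|/(8T)$,
$$\Pr[|N\cap Y|\ge R]\le\binom{|Y|}{R}\eta^R\le2^{-R}.$$
By a union bound, (3) fails somewhere with probability at most $n\lambda^22^{-6\lambda^2}<1$. Fix an ordering that satisfies it.

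*Step 3: the registers.* Fix a block $N$ and apply Lemma 10 to $V$. We construct one chart for each resulting group $G$, with class $K$. We have
$$P_G(K)\ge2^{-2C_0\lambda^2}.\tag{4}$$
Choose sets $U_i$ satisfying (2), and put
$$Y_{ij}=(U_i\cap(V\cup N))^{(j)},\qquad
\pi_i=\frac{2^{-i-1}}{\lambda^2},\qquad
m_{ij}=\left\lfloor\frac{\pi_i|Y_{ij}|}{8T^2}\right\rfloor.$$
There are $\lambda^2$ pairs $(i,j)$. Call a pair *large* if $m_{ij}\ge C_2\lambda^2$, where $C_2\ge C_1$ is a sufficiently large constant. For a large pair, the first term in (3) is the larger one, so
$$|N\cap Y_{ij}|\le|Y_{ij}|/(8T).$$

Sample $a$ from $P_G$ in the following way. Independently, each $g\in V$ receives at most one label. It receives the label $(i,j)$ with probability $\pi_i$ whenever $g\in Y_{ij}$. By (2), its total probability of being labelled is at most $2\delta_g$.

Give each labelled variable a uniformly random value. This uses probability at most $\delta_g$ for each of its two values. We can therefore choose the distribution in the unlabelled case so that the marginal is exactly that of $P_G$.

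Consider a large pair, and write $Y=Y_{ij}$ and $m=m_{ij}$. The expected number of variables with this label is at least $\pi_i|Y|/2\ge4T^2m$. Except with probability $e^{-m/32}$, there are at least $mT$ of them. In that event, choose $mT$ of them in random order and divide them into $m$ registers of size $T$. These registers form the bank $(i,j)$. Different banks are disjoint because labels are unique.

Conditioned on this event, the registers are drawn uniformly without replacement from $Y\cap V$, and carry independent uniform values. At each draw, the elements of $Y$ that lie in $N$ or have already been used number at most $|Y|/(4T)$.

Let $g\in N$ be light in $Y$. By Lemma 6, each register absorbs $g$ with probability at least $1/4$, conditioned on the earlier registers of the bank. Thus at least $m/8$ registers absorb $g$, except with probability $e^{-m/32}$.

The probability of any failure, over all large pairs and all $g$, is at most
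$$\lambda^2(n+1)e^{-C_2\lambda^2/32}.$$
For large enough $C_2$, this is smaller than the bound in (4). Hence there is an outcome with $a\in K$ and no failure. Fix such an outcome.

To define the capacities, assign $g\in N$ to a pair $(i,j)$ as follows. Let $i$ be least with $g\in U_i$, and let $j$ be the index with $g\in Y_{ij}\setminus Y_{i,j+1}$. If this pair is large, then $g$ is light in $Y_{ij}$. Attach $g$ to that bank, and let $\mu_g$ be the largest power of two not exceeding $m_{ij}/8$. If the pair is not large, or if $g$ lies in no $U_i$, put $\mu_g=0$. Together with the majority word $r$, this defines a chart.

*Step 4: the cost.* The average of $\|x_N-r\|$ over $x\in G$ is $\sum_{g\in N}\delta_gc_g$. Variables in no $U_i$ contribute at most $n2^{-\lambda}\le1$.

A variable assigned to $(i,j)$ has $\delta_g\le2^{1-i}$, by (2) and the minimality of $i$. A large pair therefore contributes at most
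$$|Y_{ij}|\,2^{1-i}\,\frac{16}{m_{ij}}=O(\lambda^4).$$
Any other pair has $|Y_{ij}|=O(2^i\lambda^6)$ and contributes $O(\lambda^6)$. The average cost in $G$ is thus $O(\lambda^8)$.

In each block, let every list member use the chart of its own group. Its cost summed over all blocks is $O(\lambda^{10})$ on average over the list. Markov's inequality finishes the proof. □

#### The circuit

**Proof of Theorem 3:** *Covering all inputs.* We use the Occam argument of [Blumer 87]. Let $X$ be any nonempty set of inputs, and draw $M$ members independently and uniformly.

A fixed plan that $Q$-serves less than a quarter of $X$ serves at least half of the sample with probability at most $e^{-M/8}$. There are at most $2^{M/8}$ plans, so for some sample no such plan serves half. Lemma 12, applied to that sample, gives a plan serving at least a quarter of $X$.

Repeating on the inputs not yet served gives at most $3n+1$ plans that together serve every input. For each plan we build a circuit that never accepts an input with $f(x)=0$, and that accepts every served input with $f(x)=1$. The OR of these circuits computes $f$.

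*One chart.* Number the classes on each prefix of the ordering by elements of $\{1,\dots,E\}$. Appending a word defines a map between class numbers. We represent maps, including partial maps, by Boolean $E\times E$ matrices.

An entry in a product of $b$ such matrices is an OR of $E^{b-1}$ ANDs. Consequently, $\lambda^{O(1)}$ maps can be composed by an AON circuit of size $\lambda^{O(1)}E^{O(b)}$ and depth $O(1+\log\lambda/\log b)$.

Fix a block $N$ and a chart $(a,r,\mu)$. For $g\in N$, let $\kappa_g(x)$ be the total cost of the disagreements between $x_N$ and $r$ up to and including $g$. Then $2^\lambda\kappa_g$ is an affine function of $x$ with integer coefficients of absolute value at most $2^\lambda$.

LTM gates of weight at most $n2^\lambda$ can therefore test whether $\|x_N-r\|\le Q$. They can also test membership in each of the intervals
$$N_q=\{g\in N:q\gamma\le\kappa_g(x)<(q+1)\gamma\},
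\qquad 0\le q\le\lfloor Q/\gamma\rfloor.$$
If the cost is at most $Q$, these $O(\lambda^{12})$ intervals partition $N$. After the first variable of a nonempty $N_q$ is removed, the remaining interval $I$ satisfies $\|x_I-r_I\|<\gamma$.

Run the circuit of Lemma 9 in parallel for all $O(n^2)$ intervals $I$ of $N$. For each $q$, a constant number of AON layers identifies $N_q$, reads its first bit, and selects the listed word for the rest of it. These layers output the matrix that appends this bit and word. An empty interval gives the identity matrix. All this has size $(nE)^{O(1)}$.

Compose the matrices in order. Each replacement of $x_I$ by its listed word preserves equivalence in the presence of $a$, whatever the other variables are. We may thus make the replacements one at a time. When the cost is at most $Q$, the composed map sends the class of $a$ to the class of $ax_N$.

*One plan.* For each block, form a partial map that sends a class $K$ on $V$ to $K'$ if some chart with $a\in K$ passes the cost test and produces $K'$. All such charts give the same answer, namely the class obtained by appending $x_N$ to $K$.

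Compose these $O(\lambda^2)$ partial maps, starting from the empty assignment. Whenever the result is defined, it is the class of $x$, which determines $f(x)$. It is defined for every served input. Accept if it is defined and gives the value 1.

All LTM gates read the input directly. They are followed by two rounds of composition and a constant number of other layers. The depth is $O(1+\log\lambda/\log b)$ and the total size is $n^{O(1)}E^{O(b)}$. □

### 2.2 Separation

The LTM layer cannot be omitted. Parity has entropy 2, but polynomial-size AON circuits for it need depth $\Omega(\log n/\log\log n)$ [Håstad 86]. We give two further separations.

#### Polynomial entropy does not give a small commutative monoid

A *program over a commutative monoid* $\mathcal M$ computes $h(\prod_gm_g(x_g))$, where $m_g(0),m_g(1)\in\mathcal M$ and $h:\mathcal M\to\{0,1\}$. This is Szegedy's normal form. An LTM gate of weight $W$ is such a program over $\mathbb Z/(W+1)$.

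**Theorem 13**
For every even $k\ge4$, there is a function of $n=k^3$ variables with entropy $O(n)$ such that every commutative monoid program for it has $|\mathcal M|\ge2^{k/2}$.

**Proof:** Arrange the input as $k$ tables, each with $k$ rows of length $k$. Accept if all of the following hold:

- exactly one table is nonzero;
- exactly one row of that table is not all ones;
- that row contains a 1, and its first 1 is in an odd position.

Consider assignments to a fixed set. Those with ones in two tables leave the zero subfunction. So do those with zeros in two rows of a table containing a 1. Any other assignment has a subfunction determined by three items, each possibly absent: the table containing a 1, its row containing a 0, and the first assigned 1 in that row. Thus the entropy is $O(k^3)$.

Suppose that $|\mathcal M|<2^{k/2}$. In any list of $k$ elements of $\mathcal M$, one divides the product of the others. Indeed, two different sublists have the same product, and any entry that belongs to just one of them has this property.

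Apply this first to the products contributed by the $k$ tables when they are all zeros, and select a table. Apply it next to the products contributed by the rows of that table when they are all ones, and select a row $R$. Set the other tables to zero and the other rows of the selected table to one. Their combined contribution $c$ is divisible by
$$\prod_{g\in R}m_g(0)m_g(1).$$

Two different assignments to the $k/2$ odd positions of $R$ have the same product. Let $u$ and $\bar u$ be their restrictions to the set $D$ on which they differ. Their common factor outside $D$ divides $c$, so
$$c\prod_{g\in D}m_g(u_g)=c\prod_{g\in D}m_g(\bar u_g).$$

Let $p$ be the first position in $D$. Complete both rows with a 1 at position $p+1$ and zeros elsewhere. One row has its first 1 at $p$ and the other at $p+1$, and neither is all ones. The function distinguishes these two inputs, but the program does not. □

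#### Randomized communication does not give small circuits

The next argument adapts the use of codes in [Chattopadhyay 07].

**Proposition 14**
There are functions of circuit size $2^{\Omega(n)}$ that have public-coin one-way protocols of cost $O(1)$ and error at most $1/3$ under every partition.

**Proof:** Choose $2^{\lfloor n/4\rfloor}$ independent uniform words. The probability that some seven of them agree on some set of at least $n/2$ coordinates is at most $2^n2^{7n/4}2^{-3n}<1$. Fix a choice for which this does not happen. It contains $2^{\Omega(n)}$ distinct words.

Consider the indicator of any subset of these words. A player holding at least half of the input knows a list of at most six accepting values for the other part. The sender transmits constant-length random hashes of this list if she holds the larger part, and of her own part otherwise. The receiver then tests for a match.

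There are $2^{2^{\Omega(n)}}$ such functions. By counting, some require circuits of size $2^{\Omega(n)}$. □

## 3 Applications

Szegedy used gates of bounded entropy to characterize $ACC^0$. Theorem 3 gives a corresponding statement for threshold logic.

Say that a family of functions has *nearly polynomial constant-depth circuits* if, for every $\varepsilon>0$, it has circuits of size $2^{O((\log n)^{1+\varepsilon})}$ whose depth does not depend on $n$.

**Corollary 15**
A family has nearly polynomial constant-depth threshold circuits if and only if it has such circuits built from arbitrary gates whose entropy is bounded by a fixed polynomial in their fan-in.

**Proof:** Replace weights by parallel wires. A threshold gate with $m$ wires then has entropy at most $m+1$.

Conversely, take a circuit of size $s=2^{O((\log n)^{1+\varepsilon})}$ with gates of polynomial entropy. Theorem 3 replaces each gate by a constant-depth threshold circuit of size
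$$2^{O((\log s)^{1+\varepsilon})}=2^{O((\log n)^{(1+\varepsilon)^2})}.$$
Since $\varepsilon$ is arbitrary, the claim follows. □

**Example 3** *(Multiple addition in a commutative monoid)*
Fix any commutative monoid $\mathcal M$, and encode each of $n$ elements by $|\mathcal M|$ indicator bits $x_{i,m}$. The test $\prod_{i,m}m^{x_{i,m}}=m_0$ has entropy at most $|\mathcal M|$. If $|\mathcal M|$ is polynomial in $n$, the product of the $n$ elements therefore has threshold circuits of polynomial size and depth $O(\log\log n)$. Neither inverses nor cancellation are required.

**Example 4** *(Streaming algorithms)*
Suppose that a deterministic algorithm with $s$ bits of memory reads the positions of the ones of $x$ once, in any order, and always outputs $f(x)$. Its state after the ones in $S$ determines the subfunction, so $E[f]\le2^s$. With $s=O(\log n)$, the function has polynomial-size threshold circuits of depth $O(\log\log n)$. With $s\le(\log n)^{1-\varepsilon}$, it is in $TC^0$.

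## 4 Conclusions

Entropy was introduced into multiple threshold logic as a tool for lower bounds. We have shown that it also gives upper bounds. Whenever all groups of inputs have short deterministic summaries, one layer of small weighted sums and a shallow logic circuit compute the function.

Two questions remain open here. (i) Does polynomial entropy imply membership in $TC^0$ itself? We obtain this for entropy $2^{(\log n)^{1-\varepsilon}}$, while for polynomial entropy we need either depth $O(\log\log n)$ or slightly superpolynomial size. (ii) Does Theorem 3 extend to two-way deterministic communication? Our proof relies on equivalences that hold in every context, and two-way protocols need not provide them.
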